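\documentclass[12pt,a4paper,headings=small,oneside]{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\MDA}{\operatorname{MDA}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tg}{\widetilde{\tau}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cW}{\mathcal{W}}

\begin{document}

\title{A moment-free tail plot for all domains of attraction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $X_1,X_2$ be independent with a continuous distribution function $F$, and let $\tau(u)$ be the mean of $|X_1-X_2|/(X_1+X_2-2u)$ given that both variables exceed $u$. Unlike the mean excess function, $\tau$ always exists. We prove that $\tau$ is constant above a threshold if and only if the excess over that threshold is generalized Pareto, and that $\tau$ has a limit in $(0,1)$ if and only if $F$ lies in a maximum domain of attraction. The limit determines the extreme value index $\xi$, which may be any real number. The limit $1$ characterizes slowly varying tails. For $\xi>-1$, the first two results hold for every $C^2$ function with negative derivative of the ratio of the smaller to the larger excess. The proof is quantitative and rests on a comparison principle for a quadratic integral equation. A $U$-statistic estimator of $\tau$ has a distribution-free simultaneous confidence band, and its limit along one nondecreasing intermediate sequence decides the domain of attraction condition.
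\end{abstract}

{\bfseries Keywords:} generalized Pareto distribution, domain of attraction, characterization, infinite mean, single huge jump, $U$-statistic.

\section{Introduction}

The generalized Pareto distribution (GPD) is the standard model for excesses over a high threshold. Its distribution function is
\[
G_{\xi,\beta}(y)=1-(1+\xi y/\beta)_+^{-1/\xi},\qquad y\ge 0,
\]
where $\xi\in\mathbb R$, $\beta>0$, and $G_{0,\beta}(y)=1-e^{-y/\beta}$. For a distribution function $F$ with tail $S=1-F$ and right endpoint $x_F$, let $F_u(y)=1-S(u+y)/S(u)$ be the distribution of the excess over $u<x_F$. Put
\[
d_\xi(u)=\inf_{\beta>0}\ \sup_{y\ge 0}|F_u(y)-G_{\xi,\beta}(y)|.
\]
Write $F\in\MDA(\xi)$ if $F$ lies in the maximum domain of attraction of the extreme value distribution with index $\xi$. The theorem of \citet{BH} and \citet{PI} states that
\begin{equation}\label{pbh}
F\in\MDA(\xi)\iff d_\xi(u)\to0\quad\text{as }u\uparrow x_F;
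\end{equation}
see \citet[Th.~3.4.13]{EKM}.

In practice, (\ref{pbh}) is judged by plotting a single number against the threshold; \citet{BD} review such methods. The mean excess plot requires $\xi<1$ \citep{GR10}, and the converse results of \citet{GR11}, which deduce a domain of attraction from a linear plot, need additional assumptions. Criteria based on the first two moments of the excess go back to \citet{DH} and require $\xi<1/2$. The corresponding plot of the residual coefficient of variation is applied to heavier tails after a transformation of the data \citep{CP}.

To avoid moments, \citet{KL} proposed the Pareto tail function
\[
t(u)=\Ex\left[\frac{|X_1-X_2|}{X_1+X_2}\,\Big|\,\min\{X_1,X_2\}\ge u\right]
\]
of independent positive variables $X_1,X_2\sim F$. Its kernel had been used by \citet{AL} with a different conditioning. The function $t$ is constant for the Pareto tail $(x_m/x)^\alpha$, but it replaces the mean excess function only in part. It depends on the choice of origin, it is not constant for a general GPD, and it tends to $0$ throughout the domains of attraction with $\xi\le0$.

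We apply the same kernel to the excesses and consider
\begin{equation}\label{tau0}
\tau(u)=\Ex\left[\frac{|X_1-X_2|}{X_1+X_2-2u}\,\Big|\,\min\{X_1,X_2\}>u\right].
\end{equation}
It is easy to see that $\tau$ is constant for a GPD and converges on each domain of attraction. Our main result is the converse. For continuous $F$, a constant $\tau$ forces a GPD, and a limit of $\tau$ in $(0,1)$ forces $F$ into a domain of attraction. No density, moment or restriction on $\xi$ is assumed. For $\xi>-1$ we prove the same for a whole class of smooth monotone functions of the ratio of the two excesses.

Scale invariance and monotonicity in $\xi$ do not suffice for such a converse. The ratio of the upper quartile to the median of $F_u$, which underlies the estimator of \citet{PI}, has both properties and needs no moments. Yet it equals $2$ for all $u\ge0$ if $X=E+\frac1{20}\sin(2\pi E/\log2)$ with $E$ standard exponential, and this distribution lies in no domain of attraction. The usual tool for characterizations is not available either. Since the kernel of $t$ does not involve $u$, constancy of $t$ leads to a linear equation, the integrated Cauchy functional equation of \citet{LR}. Constancy of $\tau$ leads to a quadratic one.

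Location and scale invariant kernels of three order statistics were used for estimation by \citet{OSZ}, who assume the domain of attraction condition. In the converse direction, \citet{MA} showed that convergence of the Hill estimator characterizes the domains with $\xi>0$, and \citet{LO} used a vector of nine statistics to cover all $\xi$. For continuous $F$, the empirical version of (\ref{tau0}) covers all $\xi$ by itself.

Section \ref{sec-char} contains the characterizations and their quantitative form. Section \ref{sec-jump} identifies the distributions for which $\tau$ tends to $0$ or $1$. Section \ref{sec-est} treats estimation, and Section \ref{sec-conc} lists what remains open. The proofs are in the appendices.

\section{A characterization of the generalized Pareto distribution and its domain of attraction}\label{sec-char}

Let $\mathcal H$ be the class of twice continuously differentiable functions $h$ on $[0,1]$ with $h'<0$ on $(0,1)$, normalized by $h(0)=1$ and $h(1)=0$. For $h\in\mathcal H$, define
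\[
\phi(x,y)=h\left(\frac{\min\{x,y\}}{\max\{x,y\}}\right),\qquad \tau(u)=\Ex\,\phi(Y_1,Y_2),
\]
where $Y_1,Y_2\sim F_u$ are independent. The choice $h_0(z)=(1-z)/(1+z)$ gives (\ref{tau0}).

Let $\tg_\xi$ be the value of $\Ex\,\phi(Y_1,Y_2)$ for $Y_i\sim G_{\xi,\beta}$; it does not depend on $\beta$. Throughout, $E,E_1,E_2$ are independent standard exponential variables. With $T_0(t)=\int_0^te^{\xi r}dr$ we have $T_0(E)\sim G_{\xi,1}$. For $0<s<t$, the ratio
\[
\frac{T_0(t)}{T_0(s)}=1+\frac{\int_0^{t-s}e^{\xi r}dr}{\int_0^se^{-\xi r}dr}
\]
increases strictly from $1$ to $\infty$ as $\xi$ runs through $\mathbb R$. Hence $\xi\mapsto\tg_\xi$ is a continuous increasing bijection from $\mathbb R$ onto $(0,1)$.

For $\xi\le-1$ we need a further condition on $h$: for some $\nu>0$,
\begin{equation}\label{condM}
\nu\le-\frac{(1-z)h'(z)}{h(z)}\le\frac{\nu}{z},\qquad0<z<1.
\end{equation}
For $h_0$ the middle term is $2/(1+z)$, so (\ref{condM}) holds with $\nu=1$. It also holds for $h(z)=1-z$ and for all positive integer powers of these two functions. We call a pair $(h,\xi)\in\mathcal H\times\mathbb R$ \emph{admissible} if $\xi>-1$ or if $h$ satisfies (\ref{condM}). In particular, $(h_0,\xi)$ is admissible for every real $\xi$.

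\begin{theorem}\label{th-char}
Let $F$ be continuous, and let $(h,\xi)$ be admissible.
\begin{enumerate}
\item[a)] Let $u_0<x_F$. Then $\tau(u)=\tg_\xi$ for all $u\in[u_0,x_F)$ if and only if $F_{u_0}=G_{\xi,\beta}$ for some $\beta>0$.
\item[b)] $\lim_{u\uparrow x_F}\tau(u)=\tg_\xi$ if and only if $F\in\MDA(\xi)$.
\end{enumerate}
\end{theorem}

Both parts come from the following inequality.

\begin{theorem}\label{th-quant}
For every admissible pair $(h,\xi)$ there are constants $C,\kappa>0$ such that, for every continuous $F$ and every $u<x_F$,
\[
\frac14\,|\tau(u)-\tg_\xi|\ \le\ d_\xi(u)\ \le\ C\sup_{u\le v<x_F}\left(\frac{S(v)}{S(u)}\right)^{\kappa}|\tau(v)-\tg_\xi|.
\]
\end{theorem}

Part b) of Theorem \ref{th-char} follows from this and (\ref{pbh}). For part a), the excess distributions of a GPD are GPDs with the same $\xi$, so $\tau$ is constant. Conversely, the upper bound gives $d_\xi(u_0)=0$. The infimum over $\beta$ is attained, because the distance is continuous in $\beta$ and tends to $1$ as $\beta\to0$ or $\beta\to\infty$.

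By Theorem \ref{th-quant}, $\sup_{v\ge u}d_\xi(v)$ and $\sup_{v\ge u}|\tau(v)-\tg_\xi|$ agree up to constant factors. Thus $\tau$ determines the rate in (\ref{pbh}), which is usually derived under smoothness and second order conditions \citep{RW}. Because of the weight, a finite stretch of the plot is enough: if $|\tau(v)-\tg_\xi|\le\eps$ for those $v\ge u$ with $S(v)\ge\eps^{1/\kappa}S(u)$, then $d_\xi(u)\le C\eps$.

The idea of the proof in Appendix \ref{appA} is as follows. If $F$ has a density $f$ and $\tau\equiv c$, differentiation gives
\[
(1-c)f(u)S(u)=\int_0^1(1-z)|h'(z)|\int_0^\infty f(u+zy)f(u+y)\,dy\,dz .
\]
For $\xi>-1$, we show that the inner integral is smaller than its GPD value if the excess distribution is more dispersed than the GPD, and larger if it is less dispersed. For $\xi\le-1$, a comparison of this kind holds after a multiple of $\tau$ has been subtracted. This yields a maximum principle for the logarithm of the quantile density. A regularization argument makes it applicable to distributions without a density.

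For the kernel in (\ref{tau0}), the values $\tg_\xi$ can be expressed through the constants
\[
\widetilde t_\alpha=\alpha\left(\Psi\Big(\frac{\alpha+1}2\Big)-\Psi\Big(\frac\alpha2\Big)\right)-1
\]
of \citet{KL}, where $\Psi$ is the digamma function. The computation is in Appendix \ref{appB}.

\begin{proposition}\label{prop-values}
For $h=h_0$, we have $\tg_0=1/2$ and
\[
\tg_\xi=\frac12\left(1+\operatorname{sgn}(\xi)\,\widetilde t_{2/|\xi|}\right),\qquad\xi\neq0.
\]
\end{proposition}

The Weibull, Gumbel and Fr\'echet domains therefore correspond to limits in $(0,1/2)$, equal to $1/2$, and in $(1/2,1)$. The uniform distribution gives $\tg_{-1}=2\log2-1\approx0.386$. A GPD has infinite variance from $\tg_{1/2}=10/3-4\log2\approx0.561$ on, and infinite mean from $\tg_1=2-2\log2\approx0.614$ on.

\begin{remark}\label{rem-ties}
Continuity of $F$ can be dropped if ties are scored as $1$. That is, Theorem \ref{th-char} holds for arbitrary $F$ when $\tau(u)$ is replaced by $\tau^*(u)=\tau(u)+P(Y_1=Y_2)$. See Appendix \ref{ss-end}.
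\end{remark}

\section{The boundary values and the single huge jump}\label{sec-jump}

\citet{KL} says that a distribution obeys the \emph{principle of a single huge jump} if the law of $|X_1-X_2|/(X_1+X_2)$, given $\min\{X_1,X_2\}=u$, tends to the point mass $\delta_1$ as $u\to\infty$. Under this law, the probability of exceeding $z$ is $S(u(1+z)/(1-z))/S(u)$. The principle thus means that $S$ is slowly varying, the property behind the super-heavy tails of \citet{FHN}. The function $\tau$ detects this class, and also its counterpart at a finite endpoint. The proof is in Appendix \ref{appC}.

\begin{theorem}\label{th-boundary}
Let $F$ be continuous and $h\in\mathcal H$. As $u\uparrow x_F$,
\begin{enumerate}
\item[a)] $\tau(u)\to1$ if and only if $x_F=\infty$ and $S$ is slowly varying;
\item[b)] $\tau(u)\to0$ if and only if $x_F<\infty$ and $x\mapsto S(x_F-1/x)$ is slowly varying.
\end{enumerate}
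\end{theorem}

Theorems \ref{th-char} and \ref{th-boundary} describe all continuous distributions for which (\ref{tau0}) has a limit. As a consequence, the conditional law of $|X_1-X_2|/(X_1+X_2-2u)$ converges as soon as its mean does. The possible limit laws are $\delta_0$, $\delta_1$, and the laws of $|Y_1-Y_2|/(Y_1+Y_2)$ with independent $Y_i\sim G_{\xi,1}$, $\xi\in\mathbb R$.

\section{Estimating $\tau$ by $U$-statistics}\label{sec-est}

Let $X_{(1)}\le\dots\le X_{(n)}$ be the order statistics of an independent sample from $F$. For $2\le k<n$, put
\[
\hat\tau_{k,n}=\binom k2^{-1}\sum_{n-k<i<j\le n}h\left(\frac{X_{(i)}-X_{(n-k)}}{X_{(j)}-X_{(n-k)}}\right).
\]
The plot consists of the points $(X_{(n-k)},\hat\tau_{k,n})$. Solving $\tg_\xi=\hat\tau_{k,n}$ gives a location and scale invariant estimator $\hat\xi_{k,n}$. The next result is proved in Appendix \ref{appD}.

\begin{theorem}\label{th-est}
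Let $F$ be continuous and $h\in\mathcal H$.
\begin{enumerate}
\item[a)] For all $n\ge3$ and $\gamma\in(0,1)$, with probability at least $1-\gamma$,
\[
|\hat\tau_{k,n}-\tau(X_{(n-k)})|\le\sqrt{\frac{\log(2k^2/\gamma)}{k-1}}\qquad\text{for all }2\le k<n.
\]
\item[b)] Let $k_n$ be nondecreasing with $k_n\to\infty$ and $k_n/n\to0$, and let $c\in[0,1]$. Then $\hat\tau_{k_n,n}\to c$ in probability if and only if $\tau(u)\to c$ as $u\uparrow x_F$. In particular, for admissible $(h,\xi)$,
\[
\hat\xi_{k_n,n}\to\xi\ \text{ in probability}\iff F\in\MDA(\xi).
\]
\end{enumerate}
\end{theorem}

\section{Concluding remarks}\label{sec-conc}

For continuous distributions, the bounded function (\ref{tau0}) characterizes the GPD, each domain of attraction, and the slowly varying tails. Three points are left open. We do not know whether Theorem \ref{th-char} holds for $\xi\le-1$ without condition (\ref{condM}). The constants in Theorem \ref{th-quant} have not been evaluated, and those produced by the proof are unlikely to be of numerical use. Finally, we have not studied the efficiency of $\hat\xi_{k,n}$, which could guide the choice of $h$.

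\appendix

\section{Proof of Theorem \ref{th-quant}}\label{appA}

\subsection{Preliminaries}

Fix an admissible pair $(h,\xi)$, and put $c=\tg_\xi$ and $b=1-c$. The letter $C$ denotes positive constants that depend only on $h$ and $\xi$, and $A\asymp B$ means $A/C\le B\le CA$. The exponent $\kappa\in(0,1/4]$ is chosen in Lemma \ref{lem-liouville}. Up to that point, no constant depends on $\kappa$.

The function $\phi(\cdot,y)$ is continuous with total variation $2$. We replace one variable at a time and integrate by parts. This shows that $\Ex\,\phi(Y_1,Y_2)$ changes by at most $4d$ if the common law of the $Y_i$ changes by $d$ in Kolmogorov distance, and it proves the lower bound in the theorem.

By a \emph{tail} we mean a nonincreasing right-continuous function on $[0,\infty)$ that tends to $0$. Its value at $0$ need not be $1$; excess distributions and $\tau$ are defined as before. If two tails $S,\widetilde S$ are positive at $u$, their excess distributions over $u$ differ by at most $2\sup_{x\ge u}|S(x)-\widetilde S(x)|/S(u)$. Hence
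\begin{equation}\label{lip}
|\tau_S(u)-\tau_{\widetilde S}(u)|\le8\sup_{x\ge u}|S(x)-\widetilde S(x)|/S(u).
\end{equation}

For the upper bound, replace $F$ by $F_u$. We may then assume that $S(0)=1$ and that, for some $\eps>0$,
\begin{equation}\label{hyp}
|\tau(v)-c|\le\eps S(v)^{-\kappa},\qquad0\le v<x_F.
\end{equation}
We have to show $d_\xi(0)\le C\eps$, and we may assume that $\eps$ is small.

Put $q(z)=-(1-z)h'(z)$. For $x,y>0$, let
\[
\bar\phi(x,y)=1-\phi(x,y),\qquad\psi(x,y)=\frac{q(\min\{x,y\}/\max\{x,y\})}{\max\{x,y\}},
\]
and set both functions equal to $0$ elsewhere. They are continuous on $(0,\infty)^2$, and off the diagonal they satisfy
\begin{equation}\label{kern1}
\psi+|\partial_x\phi|\le\frac C{\max\{x,y\}},\qquad|\partial_x\psi|\le\frac C{\max\{x,y\}^2}.
\end{equation}
For $a>0$, let $m_a(x,y)=\bar\phi(x,y)-\bar\phi(x-a,y-a)$. Differentiation in $a$ gives
\begin{equation}\label{kern2}
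m_a(x,y)=\int_0^a\psi(x-v,y-v)\,dv,\qquad x\ne y.
\end{equation}
For $x,y>0$ we have
\begin{equation}\label{kern3}
0\le m_a(x,y)\le\min\Big\{1,\frac{Ca}{\max\{x,y\}}\Big\},\qquad\operatorname{TV}\big(m_a(\cdot,y)\big)\le C\min\{1,a/y\},
\end{equation}
where TV denotes total variation. The first bound holds because $h$ is Lipschitz and the shift lowers the ratio $\min/\max$ by at most $a/\max\{x,y\}$, the new ratio being read as $0$ if $\min\{x,y\}\le a$. The variation is always at most $4$. For $y\ge2a$, use (\ref{kern2}) and the bound $\operatorname{TV}(\psi(\cdot,y))\le C/y$, which follows from (\ref{kern1}).

For a continuous tail, let $D(u)=\Ex\,\psi(Y_1,Y_2)$ with $Y_i\sim F_u$. By (\ref{kern2}) and Tonelli's theorem,
\begin{equation}\label{Q}
Q(u):=(1-\tau(u))S(u)^2=\iint\bar\phi(x-u,y-u)\,dS(x)\,dS(y)=\int_u^{x_F}S(v)^2D(v)\,dv.
\end{equation}
For $G_{\xi,1}$, the function $D(v)=D(0)/(1+\xi v)$ is $D(0)$ times the hazard rate. So (\ref{Q}) at $u=0$ gives $D(0)=2b$.

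\subsection{The comparison principle}

Let $\cW_K$ be the set of measurable functions $w$ on $[0,\infty)$ with $|w(t)|\le K(1+t)$. In this subsection, constants may also depend on $K$, and constants $C_L$ on $L$. For $w\in\cW_K$, put
\[
T_w(t)=\int_0^te^{\xi r+w(r)}\,dr,\qquad\|w\|_*=\sup_{t\ge0}e^{-t/2}|w(t)|.
\]
With $E^*=\max\{E_1,E_2\}$, whose density is $2e^{-t}(1-e^{-t})$, we have
\begin{equation}\label{Tlow}
T_w(t)\ge\min\{1,t\}/C,\qquad\Ex\big[e^{E^*/2}/\min\{1,E^*\}\big]<\infty.
\end{equation}
Let $\mu=0$ if $\xi>-1$, and $\mu=\nu|\xi|$ if $\xi\le-1$. Define
\[
\cE(w)=\Ex\big[(\psi-\mu\phi)(T_w(E_1),T_w(E_2))\big],\qquad\text{so that }\cE(0)=2b-\mu c.
\]

\begin{lemma}\label{lem-comp}
Let $w,\widetilde w\in\cW_K$.
\begin{enumerate}
\item[a)] $|\cE(w)-\cE(\widetilde w)|\le C\|w-\widetilde w\|_*$.
\item[b)] If $w\ge0$ everywhere or $w\le0$ everywhere, then $\int_0^L|w|\le C_L|\cE(w)-\cE(0)|$ for every $L\ge1$.
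\end{enumerate}
\end{lemma}

\begin{proof}
a) Along the segment from $w$ to $\widetilde w$, the derivative of $\log T_w(t)$ is at most $e^{t/2}\|w-\widetilde w\|_*$ in modulus. By (\ref{kern1}), $|x\,\partial_x(\psi-\mu\phi)|\le C(1+1/\max\{x,y\})$, and likewise in $y$. Now use (\ref{Tlow}).

b) Let $f$ and $g$ be the densities of $Y=T_w(E)$ and of $T_0(E)$, and let $x_w$ and $x_0$ be their right endpoints. The bijection $\Theta=T_0\circ T_w^{-1}:[0,x_w)\to[0,x_0)$ is locally Lipschitz. We use the versions
\[
\Theta'(T_w(t))=e^{-w(t)},\qquad f=\Theta'\cdot(g\circ\Theta).
\]
Substituting $x=zy$ on the set $x<y$ gives
\[
\cE(w)=2\int_0^1q(z)\,\cE_z(w)\,dz,\qquad\cE_z(w)=\int_0^{x_w}f(zy)f(y)\Big(1-\frac{\mu h(z)}{q(z)}\,y\Big)dy.
\]
It suffices to show, for each $z\in(0,1)$, that $\cE_z(0)-\cE_z(w)$ has the sign of $w$ and modulus at least $zC_L^{-1}\int_0^L|w|$. In both cases below we use
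\begin{equation}\label{gain}
|T_w(L)-T_0(L)|=\int_0^{T_w(L)}|\Theta'-1|=\int_0^Le^{\xi r}|e^{w(r)}-1|\,dr\ge\frac1{C_L}\int_0^L|w|.
\end{equation}

\emph{The case $\xi>-1$.} Here $g\le1$, and $g'<0$ on $[0,x_0)$. For $0\le x_1\le x_2<x_0$, put
\[
H(x_1,x_2)=\int_0^\infty g(x_1+zt)g(x_2+t)\,dt=\int_{x_2}^{x_0}g(x_1+z(y-x_2))\,g(y)\,dy.
\]
If $x_0=\infty$, then $g'$ is bounded. If $x_0<\infty$, the argument $x_1+z(y-x_2)$ is at most $x_2+z(x_0-x_2)<x_0$. The second form therefore shows that $H$ is continuously differentiable, with partial derivatives
\[
H_1=\int_{x_2}^{x_0}g'(x_1+z(y-x_2))\,g(y)\,dy<0,\qquad H_2=-g(x_1)g(x_2)-zH_1.
\]
The first form shows that $H_2\le0$. Hence $g(x_1)g(x_2)=z|H_1|+|H_2|$.

From now on, evaluate $H_1$ and $H_2$ along the curve $y\mapsto(\Theta(zy),\Theta(y))$. The last identity gives
\[
\cE_z(w)=\int_0^{x_w}\big(z|H_1|+|H_2|\big)\,\Theta'(zy)\,\Theta'(y)\,dy.
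\]
Since $H(x_1,x_2)\le1-G_{\xi,1}(x_2)$, the function $H$ tends to $0$ along the curve. By the chain rule,
\[
\cE_z(0)=H(0,0)=\int_0^{x_w}\big(z|H_1|\,\Theta'(zy)+|H_2|\,\Theta'(y)\big)\,dy.
\]
Subtracting, we obtain
\[
\cE_z(0)-\cE_z(w)=\int_0^{x_w}\Big(z|H_1|\,\Theta'(zy)\big(1-\Theta'(y)\big)+|H_2|\,\Theta'(y)\big(1-\Theta'(zy)\big)\Big)dy.
\]
Both terms have the sign of $w$. For $y\le T_w(L)$ we have $\Theta'(zy)\ge e^{-K(1+L)}$. For these $y$ also $|H_1|\ge1/C_L$, as is seen by restricting the integral for $H_1$ to $[T_0(L),T_0(L+1)]$. The claim follows from (\ref{gain}).

\emph{The case $\xi\le-1$.} Now $x_0=1/|\xi|$, and $g(x)=(1-|\xi|x)^{1/|\xi|-1}\ge1$ is nondecreasing on $[0,x_0)$. By (\ref{condM}), the number $\rho=\nu h(z)/q(z)$ lies in $[z,1]$, and
\[
\cE_z(w)=\Ex\big[f(zY)(1-|\xi|\rho Y)\big].
\]
Let $\chi(y)=g(zy)(1-|\xi|\rho y)$ for $y<x_0/\rho$, and $\chi(y)=0$ otherwise. For $y<x_0/\rho$ we have $zy<x_0$ and
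\[
\chi'(y)=g(zy)\left(z(|\xi|-1)\frac{1-|\xi|\rho y}{1-|\xi|zy}-|\xi|\rho\right)\le-z.
\]
So $\chi$ is nonincreasing on $[0,\infty)$, with slope at most $-z$ on $[0,x_0)$. Moreover, $\cE_z(0)=\Ex\,\chi(T_0(E))$.

If $w\le0$, then $T_w\le T_0<x_0$, $\Theta'\ge1$ and $\Theta(x)\ge x$. Thus $f\ge g$ on $[0,x_w)$, and $\cE_z(w)\ge\Ex\,\chi(T_w(E))$. If $w\ge0$, then $T_w\ge T_0$ and $f\le g$ on $[0,x_0)$. Dropping the nonpositive contribution of $\{Y\ge x_0/\rho\}$ gives $\cE_z(w)\le\Ex\,\chi(T_w(E))$. In either case, $\cE_z(0)-\cE_z(w)$ has the sign of $w$, and its modulus is at least
\[
z\,\Ex\big|\min\{T_w(E),x_0\}-T_0(E)\big|.
\]
On the event $L\le E\le L+1$, we have $|T_w(E)-T_0(E)|\ge C_L^{-1}\int_0^L|w|$ by (\ref{gain}). A bound of the same form holds for $x_0-T_0(E)$, because $\int_0^L|w|\le KL(1+L)$. This proves the claim.
\end{proof}

\subsection{Regularization}

Call a positive tail on $[0,\infty)$ \emph{regular} if $S(x)=S(0)\exp(-\int_0^x\lambda)$, where the hazard rate $\lambda>0$ satisfies
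\[
|\log\lambda(x)-\log\lambda(y)|\le C\big(1+|\log S(x)-\log S(y)|\big),\qquad x,y\ge0.
\]

\begin{lemma}\label{lem-reg}
There is $\eps_0>0$, depending only on $h$ and $\xi$, with the following property. If (\ref{hyp}) holds with $\eps<\eps_0$, then there is a regular tail $S_0$ with $S_0(0)=1$ whose tail function $\tau_0$ satisfies
\[
|\tau_0(u)-c|\le C\eps S_0(u)^{-\kappa}\quad(u\ge0),\qquad\text{and}\qquad\sup|S_0-S|\le C\eps.
\]
\end{lemma}

\begin{proof}
Let $U(s)=\min\{x\ge0:S(x)=e^{-s}\}$ and $\Delta(s,t)=U(s+t)-U(s)$. Since $F$ is continuous, $U$ is strictly increasing, and the excess over $U(s)$ has the law of $\Delta(s,E)$. Put
\[
\delta=b/4,\qquad K_0=16/b,\qquad\sigma(s)=\Delta(s,\delta),\qquad\eta(s)=\eps e^{\kappa s}.
\]
Let $K_0\eta(s)\le t\le\delta$, $a=\Delta(s,t)$ and $Y_i=\Delta(s,E_i)$. Then
\[
\Ex\,m_a(Y_1,Y_2)=1-\tau(U(s))-e^{-2t}\big(1-\tau(U(s+t))\big).
\]
By (\ref{hyp}), this differs from $b(1-e^{-2t})$ by at most $4\eta(s)\le bt/4$. Hence
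\begin{equation}\label{two}
3bt/4\le\Ex\,m_a(Y_1,Y_2)\le3t.
\end{equation}

\emph{Lower bound for the increments.} Split the expectation according to $E^*\le t$, $t<E^*\le\delta$ and $E^*>\delta$. By (\ref{kern3}),
\[
\frac{3bt}4\le t^2+C\Delta(s,t)\left(\int_t^\delta\frac{r\,dr}{\Delta(s,r)}+\frac1{\sigma(s)}\right).
\]
Since $t^2\le bt/4$, the bounded function $p(t)=t/\Delta(s,t)$ satisfies $p(t)\le C/\sigma(s)+C\int_t^\delta p$ on $[K_0\eta(s),\delta]$. Gronwall's inequality yields
\begin{equation}\label{low}
\Delta(s,t)\ge t\,\sigma(s)/C,\qquad K_0\eta(s)\le t\le\delta.
\end{equation}

Fix $t_1\in(0,\delta/2]$ and $L\ge1$ with $P(E_1,E_2\in[t_1,L])\ge1-c/8$. Require $\eps_0\le c/4$ and $K_0e^{L+3}\eps_0\le t_1$, and define $s^*>0$ by $\eta(s^*)=\eps_0$. For $0\le r\le\delta/2$ and $s+r\le s^*+L+3$, (\ref{low}) gives
\begin{equation}\label{doub}
\sigma(s)\ge\Delta(s+r,\delta/2)\ge\sigma(s+r)/C.
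\end{equation}
Iterating this, and using (\ref{low}) once more, we get
\begin{equation}\label{range}
\sigma(s)/C\le\Delta(s,t_1)\le\Delta(s,L+1)\le C\sigma(s),\qquad s\le s^*+1.
\end{equation}

\emph{Upper bound for the increments.} Let $s\le s^*$, and keep $t$ and $a$ as in (\ref{two}). Put $Y_i'=\Delta(s+t,E_i)$. Let $z'$ and $z$ be the ratios $\min/\max$ of the pairs $(Y_1',Y_2')$ and $(Y_1'+a,Y_2'+a)$. Restricting to the event that both excesses are larger than $a$, we find
\[
\Ex\,m_a(Y_1,Y_2)\ge e^{-2t}\,\Ex[h(z')-h(z)],\qquad z-z'=\frac{(1-z')\,a}{\Delta(s,t+E^*)}.
\]
Since $\Ex\,h(z')=\tau(U(s+t))\ge c/2$, we have $P(h(z')\ge c/4)\ge c/4$. So, with probability at least $c/8$, both $h(z')\ge c/4$ and $E_1,E_2\in[t_1,L]$. On this event, (\ref{range}) shows that $z'$ lies in a fixed compact subset of $(0,1)$ and that $z-z'\ge a/(C\sigma(s))$. Then $-h'\ge1/C$ on $[z',(z+z')/2]$, and hence $h(z')-h(z)\ge a/(C\sigma(s))$. With (\ref{two}), this gives
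\begin{equation}\label{up}
\Delta(s,t)\le C'\,t\,\sigma(s),\qquad s\le s^*,\quad K_0\eta(s)\le t\le\delta,
\end{equation}
where $C'$ does not depend on $\eps_0$.

Let $t_2=\min\{\delta/2,1/(2C')\}$, and fix $\eps_0$ so that also $K_0\eps_0\le t_2$. For $s\le s^*$ and $0\le r\le t_2$,
\[
\sigma(s)\le\Delta(s,t_2)+\sigma(s+r)\le\sigma(s)/2+\sigma(s+r).
\]
Together with (\ref{doub}), this shows that
\begin{equation}\label{sig}
|\log\sigma(s)-\log\sigma(s')|\le C(1+|s-s'|),\qquad s,s'\in[0,s^*].
\end{equation}

\emph{Interpolation.} Put $s_0=0$ and $s_{j+1}=s_j+K_0\eta(s_j)$, and let $J$ be the first index with $s_J>s^*$. Let $U_0$ interpolate $U$ linearly at $s_0,\dots,s_J$, with the last piece continued to infinity. Define $S_0$ by $S_0(U_0(s))=e^{-s}$. By (\ref{low}) and (\ref{up}), the piece starting at $s_j$ has slope $\asymp\sigma(s_j)$. The hazard rate of $S_0$ is the reciprocal slope, so $S_0$ is regular by (\ref{sig}).

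On $[U(s_j),U(s_{j+1})]$ with $j<J$, both $S$ and $S_0$ lie between $e^{-s_{j+1}}$ and $e^{-s_j}$. There, $S\asymp S_0$ and $|S-S_0|\le C\eps S_0^{1-\kappa}$. Beyond $U(s_J)$, we have $|S-S_0|\le e^{-s_J}\le(\eps/\eps_0)e^{-(1-\kappa)s_J}$. Hence
\[
\sup_{x\ge u}|S(x)-S_0(x)|\le C\eps S_0(u)^{1-\kappa},\qquad0\le u\le U(s_J).
\]
For these $u$, the bound on $\tau_0$ follows from (\ref{lip}) and (\ref{hyp}). For larger $u$ it is trivial, since $\eps S_0(u)^{-\kappa}\ge\eps_0$.
\end{proof}

We next show that, after a further small change of the tail, the approximate identity $Q\approx bS^2$ may be differentiated. An index $j$ on $\tau,\lambda,D,Q$ refers to the tail $S_j$.

\begin{lemma}\label{lem-smooth}
Let $S_0$ be as in Lemma \ref{lem-reg}. There is a regular tail $S_2\asymp S_0$ with $\sup|S_2-S_0|\le C\eps$ and
\[
|\tau_2(u)-c|+\left|\frac{D_2(u)}{\lambda_2(u)}-2b\right|\le C\eps S_0(u)^{-\kappa},\qquad u\ge0.
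\]
\end{lemma}

\begin{proof}
If $Y$ is the excess over $u$ for a regular tail, then $\lambda(u)Y$ has the law of $T_w(E)$ for some $w\in\cW_C$. On the event $\{E_1\in[1,2],E_2\in[3,4]\}$, the variables $T_w(E_1)$ and $T_w(E_2)$ are bounded, and their ratio lies in a fixed compact subset of $(0,1)$. Together with (\ref{kern1}) and (\ref{Tlow}), this gives
\begin{equation}\label{regfacts}
1-\tau(u)\asymp1,\quad D(u)\asymp\lambda(u),\quad P(\lambda(u)Y\le y)\le Cy,\quad\Ex\,(\lambda(u)Y)^{-1/2}\le C.
\end{equation}

For $j=0,1$, define
\[
S_{j+1}=(Q_j/b)^{1/2}=S_j\big((1-\tau_j)/b\big)^{1/2},\qquad R_j=S_{j+1}-S_j.
\]
By (\ref{Q}), $S_{j+1}$ is a tail with hazard rate
\begin{equation}\label{haz}
\lambda_{j+1}=\frac{S_j^2D_j}{2bS_{j+1}^2},
\end{equation}
and we use this version everywhere. By (\ref{regfacts}), $S_{j+1}\asymp S_j$ and $\lambda_{j+1}\asymp\lambda_j$. So $S_1$ and $S_2$ are regular.

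Write $\eta=\eps S_0(u)^{-\kappa}$. If $|\tau_j(u)-c|\le C\eta$ for all $u$, then $|R_j|\le C\eps S_0^{1-\kappa}$. This bound is decreasing, so
\begin{equation}\label{Rj}
\sup_{x\ge u}|R_j(x)|\le C\eta S_0(u),
\end{equation}
and (\ref{lip}) gives $|\tau_{j+1}(u)-c|\le C\eta$. Applying this for $j=0$ and $j=1$ proves all assertions except the one on $D_2$.

Fix $u$. The construction commutes with rescaling the axis and with multiplying the tails by a constant. Keeping the value of $\eta$, we may therefore assume $S_0(u)=\lambda_0(u)=1$. Let $\Sigma=S_1+S_2$ and $N=Q_1-Q_0=bR_1\Sigma$. By (\ref{Q}) and the symmetry of $m_a$,
\[
N(u)-N(u+a)=\int_0^\infty\!\!\int_0^\infty m_a(x,y)\,dR_0(u+x)\,d(S_0+S_1)(u+y).
\]
Integrate by parts in $x$. There are no boundary terms, because $m_a(0+,y)=0$ and $R_0(\infty)=0$. By (\ref{kern3}) and (\ref{Rj}), the inner integral is at most $C\eta(a/y)^{1/2}$ in modulus. Hence $|N(u)-N(u+a)|\le C\eta\sqrt a$ by (\ref{regfacts}). Furthermore,
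\[
b\Sigma(u)\big(R_1(u)-R_1(u+a)\big)=N(u)-N(u+a)-bR_1(u+a)\big(\Sigma(u)-\Sigma(u+a)\big),
\]
and $\Sigma(u)-\Sigma(u+a)\le C\min\{1,a\}$ by (\ref{regfacts}). It follows that
\begin{equation}\label{hoelder}
|R_1(u+a)-R_1(u)|\le C\eta\sqrt a,\qquad a>0.
\end{equation}

Similarly,
\[
(S_2^2D_2-S_1^2D_1)(u)=\int_0^\infty\!\!\int_0^\infty\psi(x,y)\,dR_1(u+x)\,d\Sigma(u+y).
\]
Integrate by parts in $x$, using the primitive $R_1(u+x)-R_1(u)$. By (\ref{kern1}) and (\ref{hoelder}), the inner integral is bounded in modulus by
\[
C\eta\int_0^\infty\frac{\sqrt x\,dx}{\max\{x,y\}^2}\le C\eta\,y^{-1/2}.
\]
So $|S_2^2D_2-S_1^2D_1|\le C\eta$ at $u$. Finally, $S_1^2D_1=2bS_2^2\lambda_2$ by (\ref{haz}), and $S_2(u)^2\lambda_2(u)\asymp1$.
\end{proof}

\subsection{The maximum principle}

Define $U_2$ by $S_2(U_2(s))=S_2(0)e^{-s}$, and put
\[
W(s)=-\log\lambda_2(U_2(s))-\xi s,\qquad w_s(t)=W(s+t)-W(s).
\]
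By regularity, $w_s\in\cW_C$ for all $s\ge0$. Under $S_2$, the excess over $u=U_2(s)$, multiplied by $\lambda_2(u)$, has the law of $T_{w_s}(E)$. Thus $\cE(w_s)=D_2(u)/\lambda_2(u)-\mu\tau_2(u)$, and Lemma \ref{lem-smooth} gives
\[
|\cE(w_s)-\cE(0)|\le C\eps e^{\kappa s}.
\]
Write $w^\pm=\max\{\pm w,0\}$. Apply Lemma \ref{lem-comp} b) to $w_s^+$ and to $-w_s^-$, and compare each of these with $w_s$ by part a). For all $s\ge0$ and $L\ge1$, we obtain
\begin{equation}\label{pucci}
\int_0^Lw_s^+\le C_L\big(\eps e^{\kappa s}+\|w_s^-\|_*\big),\qquad\int_0^Lw_s^-\le C_L\big(\eps e^{\kappa s}+\|w_s^+\|_*\big).
\end{equation}
We fix these constants $C_L\ge1$. They depend only on $h$, $\xi$ and $L$.

The next proof maximizes a weighted oscillation over pairs of points. This device is familiar from \citet{IL} and from the proof of Harris' theorem by \citet{HM}.

\begin{lemma}\label{lem-liouville}
There are $\kappa_0,A>0$, depending only on $h$ and $\xi$, such that for $\kappa\le\kappa_0$,
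\[
|W(s+d)-W(s)|\le\eps e^{\kappa s}(A+e^{d/4}),\qquad s,d\ge0.
\]
\end{lemma}

\begin{proof}
Put
\[
B=40C_1,\quad L=1+4\log B,\quad A=8C_L+4C_1B,\quad\theta=\frac1{100(C_1+2)},\quad\kappa_0=\frac\theta{A+1}.
\]
Let $\omega(d)=A+e^{d/4}$, so that $\kappa\,\omega(d)\le\theta e^{d/4}$. The number
\[
M=\sup_{s,d\ge0}\frac{|w_s(d)|}{e^{\kappa s}\omega(d)}
\]
is finite, because $w_s\in\cW_C$. Suppose that $M>\eps$. Choose $s$, $d$ and a sign such that $V=\pm w_s/(Me^{\kappa s})$ satisfies $V(d)\ge(1-\kappa)\omega(d)$. By the definition of $M$,
\[
V(t)\le\omega(t),\qquad V(d)-V(t)\le e^{\kappa t}\omega(|d-t|),\qquad t\ge0.
\]
Since $\omega(|d-t|)\le e^{t/4}\omega(d)$ and $e^{\kappa t}-1\le4\kappa e^{t/4}$, the second inequality gives
\begin{equation}\label{Vlow}
V(t)\ge e^{d/4}-e^{|d-t|/4}-5\theta e^{d/4}e^{t/2}.
\end{equation}
In particular, $\|V^-\|_*\le1+5\theta e^{d/4}$. So (\ref{pucci}) yields
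\begin{equation}\label{Vint}
\int_0^{\ell}V^+\le C_{\ell}\,(2+5\theta e^{d/4}),\qquad\ell\ge1.
\end{equation}

We first bound $d$. If $d\ge1$, then (\ref{Vlow}) and $\int_0^1(1-e^{-t/4})dt>1/10$ give $\int_0^1V\ge e^{d/4}(1/10-10\theta)$. Compare this with (\ref{Vint}) for $\ell=1$. Since $(5C_1+10)\theta=1/20$, we get $e^{d/4}\le B$. This bound also holds if $d<1$.

Now $d+1\le L$ and $5\theta B\le2$, so (\ref{Vint}) gives
\[
\int_0^1V(d+t)\,dt\le4C_L.
\]
On the other hand, $V(d+t)-V(d)\le\omega(d+t)-(1-\kappa)\omega(d)\le Be^{t/4}$ for all $t\ge0$. Applying (\ref{pucci}) at $s+d$, we obtain
\[
\int_0^1\big(V(d)-V(d+t)\big)\,dt\le C_1(e^{\kappa d}+B)\le2C_1B.
\]
Adding the last two displays gives $V(d)\le A/2$. This contradicts $V(d)\ge(1-\kappa)A$.
\end{proof}

\subsection{End of the proof}\label{ss-end}

Fix $\kappa\le\kappa_0$, with $\kappa<|\xi|$ if $\xi<0$. Summing the bound of Lemma \ref{lem-liouville} over steps of length at most $1$ shows that $w=w_0$ satisfies $|w(t)|\le\eps'e^{\kappa t}$ with $\eps'=C\eps$. We may assume $\eps'<1$. By Lemmas \ref{lem-reg} and \ref{lem-smooth}, $F$ is within Kolmogorov distance $C\eps$ of the law of $T_w(E)/\lambda_2(0)$. It remains to compare the law of $T_w(E)$ with a GPD.

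Define $t^*$ by $\eps'e^{\kappa t^*}=1$, and replace $w$ by $0$ on $(t^*,\infty)$. This changes the law of $T_w(E)$ by at most $e^{-t^*}\le\eps'$. Afterwards, $|w(t)|\le\min\{1,\eps'e^{\kappa t}\}$.

Let $\xi\ge0$. Then $T_w(t)=e^{\zeta(t)}T_0(t)$ with $|\zeta(t)|\le\min\{1,\eps'e^{\kappa t}\}$. Since $T_0^{-1}$ is concave and vanishes at $0$, the number $T_0^{-1}(T_w(t))$ lies between $e^{-|\zeta(t)|}t$ and $e^{|\zeta(t)|}t$. As $\kappa<1/e$,
\[
\big|1-G_{\xi,1}(T_w(t))-e^{-t}\big|\le2t\,|\zeta(t)|\,e^{-t/e}\le C\eps.
\]

Let $\xi<0$. Write $T_w(\infty)-T_w(t)=|\xi|^{-1}e^{\xi t+\zeta(t)}$. Then $e^{\zeta(t)}=|\xi|\int_0^\infty e^{\xi r+w(t+r)}dr$, so $|\zeta(t)|\le\min\{1,C\eps e^{\kappa t}\}$. With $\beta=|\xi|T_w(\infty)$,
\[
\big|1-G_{\xi,\beta}(T_w(t))-e^{-t}\big|=e^{-t}\big|e^{(\zeta(t)-\zeta(0))/|\xi|}-1\big|\le C\eps.
\]

In both cases, $T_w(t)$ runs through the support of the GPD, and $e^{-t}=P(T_w(E)>T_w(t))$. Hence $d_\xi(0)\le C\eps$, and Theorem \ref{th-quant} is proved.\qed

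\begin{proof}[Proof of Remark \ref{rem-ties}]
It suffices to extend the two bounds of Theorem \ref{th-quant}. The atoms of $F_u$ have mass at most $2d_\xi(u)$, so $|\tau^*(u)-c|\le6d_\xi(u)$.

Conversely, let (\ref{hyp}) hold for $\tau^*$, with $\eps$ small. By (\ref{kern2}), the function
\[
Q^*(u)=(1-\tau^*(u))S(u)^2=\Ex\big[\bar\phi(X_1-u,X_2-u);X_1\ne X_2\big]
\]
is continuous and nonincreasing. The continuous tail $\widetilde S=(Q^*/b)^{1/2}$ satisfies $\widetilde S\le CS$ and $|\widetilde S-S|\le C\eps S^{1-\kappa}$. Therefore the atoms of $F_u$ have mass at most $C\eps S(u)^{-\kappa}$, and the same bound holds for $\tau^*(u)-\tau(u)$. By (\ref{lip}), $\widetilde S/\widetilde S(0)$ satisfies (\ref{hyp}) with $C\eps$ in place of $\eps$. This tail is within $C\eps$ of $S$, so $d_\xi(0)\le C\eps$.
\end{proof}

\section{Proof of Proposition \ref{prop-values}}\label{appB}

Let $\alpha=1/|\xi|$. On the set $x<y$, substitute $p=x+y$ and $r=xy$, so that $dp\,dr=(y-x)\,dx\,dy$. For $\xi>0$, take the density $\alpha(1+x)^{-\alpha-1}$. Then
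\[
\tg_\xi=2\alpha^2\int_0^\infty\!\!\int_0^{p^2/4}(1+p+r)^{-\alpha-1}\,dr\,\frac{dp}p=2\alpha\int_0^\infty\big((1+p)^{-\alpha}-(1+p/2)^{-2\alpha}\big)\frac{dp}p.
\]
We use Dirichlet's formula $\Psi(a)=\int_0^\infty(e^{-p}-(1+p)^{-a})\,dp/p$, Frullani's integral, and the duplication formula for $\Psi$. They give
\[
\tg_\xi=2\alpha\big(\Psi(2\alpha)-\Psi(\alpha)-\log2\big)=\alpha\big(\Psi(\alpha+\tfrac12)-\Psi(\alpha)\big)=\tfrac12(1+\widetilde t_{2\alpha}).
\]
For $\xi<0$, take the density $\alpha(1-x)^{\alpha-1}$ on $(0,1)$. Now $r$ ranges over $((p-1)_+,p^2/4)$. Since $\int_0^1(1-(1-p)^a)\,dp/p=\Psi(a+1)-\Psi(1)$,
\[
\tg_\xi=2\alpha\int_0^2\big((1-p/2)^{2\alpha}-(1-p)_+^\alpha\big)\frac{dp}p=2\alpha\big(\log2+\Psi(\alpha+1)-\Psi(2\alpha+1)\big)=1-\tg_{|\xi|}.
\]
The value $\tg_0=1/2$ follows by continuity.\qed

\section{Proof of Theorem \ref{th-boundary}}\label{appC}

For $s>0$, let $U(s)=\min\{x:S(x)=e^{-s}\}$ and $\Delta(s,t)=U(s+t)-U(s)$. If $S(u)=e^{-s}$, the excess over $u$ has the law of $U(s+E)-u$. Let $R_u$ be the ratio of the smaller to the larger of two independent excesses. Then $\tau(u)\to1$ means $R_u\to0$ in probability, and $\tau(u)\to0$ means $R_u\to1$ in probability.

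If $x_F=\infty$, slow variation of $S$ is equivalent to
\begin{equation}\label{rapid}
U(s+\delta)/U(s)\to\infty\quad(s\to\infty)\qquad\text{for every }\delta>0.
\end{equation}
Indeed, $S(x)=e^{-s}$ implies $x\le U(s+\delta)$, so (\ref{rapid}) gives $S(2x)/S(x)\ge e^{-2\delta}$ for large $x$. Conversely, if $U(s+\delta)\le NU(s)$ along a sequence, then $S(NU(s))/S(U(s))\le e^{-\delta}$ along it.

a) Let $\tau(u)\to1$, and take $u=U(s)$. On the event $E_1,E_2\in[\delta,2\delta]$, we have $R_u\ge\Delta(s,\delta)/\Delta(s,2\delta)$. Hence $\Delta(s+\delta,\delta)/\Delta(s,\delta)\to\infty$, and in particular $U(s)\to\infty$. If this ratio is at least $N>1$ from $s_0$ on, a geometric series gives $U(s)\le U(s_0+\delta)+\Delta(s,\delta)/(N-1)$ for $s\ge s_0$. Since $N$ is arbitrary, (\ref{rapid}) follows. Conversely, for $u>0$ with $S(u)=e^{-s}$,
\[
R_u\le U(s+\min\{E_1,E_2\})/U(s+\max\{E_1,E_2\}),
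\]
which tends to $0$ almost surely under (\ref{rapid}).

b) Let $\tau(u)\to0$, and take $u=U(s)$. On the event $\{E_1\le\delta,E_2\ge2\delta\}$, we have $R_u\le\Delta(s,\delta)/\Delta(s,2\delta)$. Hence $\Delta(s+\delta,\delta)/\Delta(s,\delta)\to0$. Summing the increments shows that $x_F<\infty$ and
\[
\frac{x_F-U(s+\delta)}{x_F-U(s)}\to0\qquad\text{for every }\delta>0.
\]
This is (\ref{rapid}) for the variable $1/(x_F-X)$, so it is equivalent to the stated slow variation. Conversely, suppose that it holds, and let $S(u)=e^{-s}$. Since $u\le U(s+E/2)$, we get $(U(s+E)-u)/(x_F-u)\to1$ almost surely. Thus $R_u\to1$.\qed

\section{Proof of Theorem \ref{th-est}}\label{appD}

Given $X_{(n-k)}=u$, the $k$ excesses are distributed as the order statistics of an independent sample from $F_u$. Conditionally, $\hat\tau_{k,n}$ is therefore a $U$-statistic of degree $2$ with a kernel in $[0,1]$ and mean $\tau(u)$. The inequality of \citet[Sec.~5a]{HO} for such statistics gives
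\begin{equation}\label{hoeff}
P\big(|\hat\tau_{k,n}-\tau(X_{(n-k)})|\ge x\big)\le2e^{-2\lfloor k/2\rfloor x^2}\le2e^{-(k-1)x^2}.
\end{equation}
Part a) follows because $\sum_{k\ge2}\gamma/k^2<\gamma$.

For b), note that $S(X_{(n-k_n)})$ is the $(k_n+1)$th smallest of $n$ uniform variables. Hence $nS(X_{(n-k_n)})/k_n\to1$ and $X_{(n-k_n)}\to x_F$ in probability. If $\tau(u)\to c$, then $\hat\tau_{k_n,n}\to c$ in probability by (\ref{hoeff}).

Conversely, let $\hat\tau_{k_n,n}\to c$ in probability. By (\ref{hoeff}), also $\tau(X_{(n-k_n)})\to c$ in probability. So there are numbers $u_n<x_F$ with $\tau(u_n)\to c$ and $S(u_n)\sim k_n/n$. For $u$ close to $x_F$, let $n$ be the largest index with $u_n\le u$. Then $u_n\le u<u_{n+1}$, and $n\to\infty$ as $u\uparrow x_F$. Since $k_{n+1}\ge k_n$ and $S(u_{n+1})\le S(u_n)$, we have $S(u_{n+1})/S(u_n)\to1$ along these indices. The function $Q$ in (\ref{Q}) is nonincreasing, so
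\[
\frac{Q(u_{n+1})}{S(u_n)^2}\le1-\tau(u)\le\frac{Q(u_n)}{S(u_{n+1})^2}.
\]
Both bounds tend to $1-c$. The statement on $\hat\xi_{k_n,n}$ now follows from Theorem \ref{th-char} b).\qed

\end{document}
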